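# Ensemble Distillation Federates Arbitrary Black-Box Learners on RKHS Balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Knowledge distillation is used in Federated Learning (FL) because it lets each client keep its own undisclosed model. However, the existing proofs that it reaches the centralized nonparametric rate require all clients to run the same kernel method. We remove every structural assumption on the learners. Suppose that $n$ IID examples, whose labels have bounded conditional second moment, are spread over any number of clients. Suppose also that the regression function lies in the unit ball of a bounded kernel known to the server. Each client has an arbitrary learner that can only be asked to fit and to predict. We give an ensemble distillation algorithm whose mean squared error is at most a constant times the average worst-case risk that these learners would have with $n$ examples each, plus $O(1/n)$. It uses $O(n^3)$ unlabeled public inputs and $O(n^2)$ training runs, and only one of its rounds involves private data. The main idea is that random teachers linearize any learner without increasing its bias or variance by more than a constant factor. We also prove three lower bounds for black-box protocols. The server needs some knowledge of the kernel, order $n^2$ runs are necessary when local datasets have bounded size, and the guarantee fails for an $\ell_1$ ball.

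## 1. Introduction

In Federated Learning (FL), clients train a predictor together without pooling their data (McMahan et al., 2017). Algorithms that average parameters force all clients to adopt one architecture. Ensemble distillation (Li & Wang, 2019; Lin et al., 2020) avoids this restriction. Clients train their own models and report predictions on unlabeled public inputs, and the averaged predictions become pseudo labels. In principle, one client may use a neural network and another a random forest, and neither has to disclose its choice.

The theory has not reached this setting. Park et al. (2023) showed that ensemble distillation with a de-regularization step attains the centralized rate when every client runs kernel ridge regression (KRR) with the same kernel. Park et al. (2024) proved a nearly minimax rate for kernel gradient descent, again with a common kernel, and therefore proposed to align the kernels of different networks before distilling. Afonin & Karimireddy (2022) asked whether agents can collaborate through the operations *fit* and *predict* alone, and showed that natural protocols degrade even for two KRR agents. We study the following question.

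> *Suppose only that each client's learner would be accurate if it had all the data. Can ensemble distillation achieve this accuracy?*

There is a good reason to expect a negative answer. With $m$ clients, one client's data form a $1/m$ fraction of a training set of full size. For large $m$, their effect can be far smaller than the statistical error of the learner, so an accurate learner is free to ignore them. Indeed, a thresholded estimator can have nearly optimal risk and yet keep ensemble distillation at the zero function forever (Section 6).

Nevertheless, the answer is positive when the target lies in a known ball of a reproducing kernel Hilbert space (RKHS). An accurate learner can ignore an additional example for one teacher. It cannot do so on average over a suitably spread family of teachers, because its output has to follow the teacher. We therefore draw the teachers at random, and we tune their distribution on public data until the average response of the learners is a good linear estimator.

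Our contributions are as follows:

1. We show that averaging over random teachers turns any learner into a linear estimator, whose bias and variance are controlled by those of the learner (Section 4).

2. We give an ensemble distillation algorithm for arbitrary, mutually different learners. For IID data and a target in an RKHS ball known to the server, it matches their average centralized risk up to a constant factor and an additive $O(1/n)$, for any number of clients (Section 5). A more general bias–variance bound also covers learners that overfit.

3. We prove three lower bounds for protocols that reach private inputs only through training runs. They concern the knowledge of the kernel, the number of runs, and the Hilbert structure of the class (Section 6).

The algorithm differs from the usual practice. Each private example is used in many separate runs, its label serves as a weight, and the public dataset is much larger than that of Park et al. (2024). We claim neither practical efficiency nor a formal privacy guarantee.

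## 2. Related Works

**Theory of Distillation in FL:** The closest works are Park et al. (2023; 2024) and Afonin & Karimireddy (2022). All three rely on the linearity of kernel estimators. The last one allows different kernels and heterogeneous data and uses no public data, so its setting is not contained in ours. More recently, Lecoiu et al. (2026) studied distillation among spectral shrinkage estimators, and Dubey & Huo (2026) obtained rates for quantized logit distillation. Rachmut et al. (2026) analyzed risk contraction in a personalized model-agnostic scheme. To our knowledge, no earlier result derives a federated risk bound of the centralized order from the risk of the learners alone.

**Averaging of Estimators:** Averaging local KRR models is optimal for a limited number of machines (Zhang et al., 2013), and unlabeled data relax the limit (Chang et al., 2017). Bagging is known to reduce the nonlinear part of an estimator (Friedman & Hall, 2007).

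**Origin of the Techniques:** Our variance bound is the projection inequality of Hájek (1968); see also Efron & Stein (1981). Our bias bound uses the integration by parts and the cosine prior of the van Trees inequality (Gill & Levit, 1995). Fingerprinting arguments use the same identity to show that accurate estimators depend on individual examples (Dwork et al., 2015; Cai et al., 2023). There the dependence is an obstacle to privacy, and here it carries the information. Duality between linear estimators and priors appears in Donoho et al. (1990) and Juditsky & Nemirovski (2018). We solve the corresponding game by online gradient ascent with adaptive steps (Zinkevich, 2003; Duchi et al., 2011).

## 3. Backgrounds

### 3.1. Preliminaries and Notations

Let $\rho$ be a distribution on an input space $\mathcal X$, and let $\|\cdot\|_\rho$ be the norm of $L^2(\rho)$. Let $k$ be a measurable kernel with separable RKHS $\mathbb H$ and $k(x,x)\le1$. Write $k_x=k(x,\cdot)$ and
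$$F=\{u\in\mathbb H:\|u\|_{\mathbb H}\le1\}.$$
Every $u\in F$ satisfies $|u|\le 1$. We write $g\otimes h$ for the operator $f\mapsto\langle h,f\rangle g$. The operator norm is $\|\cdot\|_{\rm op}$. The Hilbert–Schmidt norm and inner product are $\|\cdot\|_{\rm HS}$ and $\langle\cdot,\cdot\rangle_{\rm HS}$. The letter $C$ denotes absolute constants.

**Assumption 3.1.** The private examples $(x_i,y_i)$, $i=1,\dots,n$, are IID with $x_i\sim\rho$, $\mathbf E[y\mid x]=f_0(x)$ and $\mathbf E[y^2\mid x]\le v$. Client $j$ holds a fixed set of $n_j\ge1$ of them, and we put $p_j=n_j/n$. The public inputs are IID from $\rho$ and independent of the private data.

**Assumption 3.2.** The target satisfies $f_0\in F$, and the server knows $k$.

The clients need not know $k$, and nobody needs to know $\rho$ or $v$. Other bounds on the kernel and on the radius reduce to this case by rescaling.

### 3.2. Black-Box Learners and Centralized Risk

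A *learner* is a jointly measurable, possibly randomized map from lists of labeled examples to functions $\mathcal X\to[-2,2]$. Client $j$ has a learner $A_j$, and a *run* is one call to it with fresh randomness. Clients shuffle the list before each run, so the law of the output does not depend on the order of the list.

For a *teacher* $u\in F$, let $P_u$ be the law of $(x,y)$ with $x\sim\rho$, $y\in\{-2,2\}$ and
$$\mathbf P(y=2\mid x)=\tfrac12+\tfrac14u(x)\in[\tfrac14,\tfrac34].$$
Its regression function is $u$. The server can sample from $P_u$ by labeling public inputs. The *centralized risks* are
$$\varepsilon_j^2=\sup_{u\in F}\mathbf E_{D\sim P_u^n}\|A_j(D)-u\|_\rho^2,\qquad\varepsilon^2=\sum_jp_j\varepsilon_j^2 .$$
Any risk bound over $F$ that holds for bounded labels is a bound on $\varepsilon_j^2$. Clipping predictions to $[-2,2]$ can only decrease this risk.

We also allow runs of a size $\ell\le n$. For $D\sim P_u^\ell$, let $\Phi_j(u)=\mathbf EA_j(D)$ and $\Phi=\sum_jp_j\Phi_j$. Define
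$$b_\ell^2=\sup_{u\in F}\|\Phi(u)-u\|_\rho^2,\qquad\sigma_\ell^2=\sup_{u\in F}\sum_jp_j\mathbf E\|A_j(D)-\Phi_j(u)\|_\rho^2. \tag{1}$$
By Jensen's inequality and the bias–variance decomposition, $b_n^2\le\varepsilon^2$ and $\sigma_n^2\le\varepsilon^2$.

## 4. Distillation with Random Teachers

Fix $\ell$ and a list $S$ of $s$ inputs on which predictions are reported. Equip $\mathbb R^S$ with the norm $\|g\|_S^2=s^{-1}\sum_{z\in S}g(z)^2$, and identify functions with their values on $S$. The restriction map $\iota:\mathbb H\to\mathbb R^S$ satisfies $\|\iota\|_{\rm HS}\le1$. Let $b_S$ and $\sigma_S$ be defined by (1) with $\|\cdot\|_S$ in place of $\|\cdot\|_\rho$.

A *probe* of client $j$ at an input $x$ with teacher $u$ consists of two runs. The server supplies a fresh pseudo-labeled public set $D\sim P_u^{\ell-1}$, and the client computes
$$\Delta_j(x,u)=\frac\ell4\Big(A_j\big(D\cup\{(x,2)\}\big)-A_j\big(D\cup\{(x,-2)\}\big)\Big)\in\mathbb R^S. \tag{2}$$
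The factor $\ell$ undoes the dilution of one example among $\ell$. It plays a role similar to the de-regularization of Park et al. (2023). Define
$$w_{j,u}(x)=\mathbf E\Delta_j(x,u),\qquad J_u=\sum_jp_j\int w_{j,u}(x)\otimes k_x\,d\rho(x).$$

**Lemma 4.1.** *Let $u\in F$, and put $V_j(u)=\mathbf E_{D\sim P_u^\ell}\|A_j(D)-\Phi_j(u)\|_S^2$.*

*(a) For $h\in\mathbb H$, we have $\frac{d}{dt}\Phi(u+th)\big|_{t=0}=J_uh$ in $\mathbb R^S$.*

*(b) For $x\sim\rho$, we have $\mathbf E\|w_{j,u}(x)\|_S^2\le\ell V_j(u)/3$ and $\mathbf E\|\Delta_j(x,u)\|_S^2\le\ell^2V_j(u)/3$.*

Thus a probe at a private input, multiplied by the private label, has a mean that is linear in $f_0$. Averaged over the clients, this mean is $J_uf_0$. For a single teacher, $J_u$ may vanish. We next choose random teachers so that $J_u$ is close to $\iota$ on average.

Let $\mathcal N$ be the set of operators $\mathbb H\to\mathbb R^S$ of nuclear norm at most one. For $W\in\mathcal N$, fix a singular value decomposition $W=\sum_i\mu_i\,g_i\otimes e_i$, which is a finite sum. Let $\nu_W$ be the law of
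$$u=\sum_i\sqrt{\mu_i}\,\zeta_ie_i, \tag{3}$$
where the $\zeta_i$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. Since $\|u\|_{\mathbb H}^2\le\sum_i\mu_i\le1$, every such teacher lies in $F$. This step uses the Hilbert structure of $F$.

**Lemma 4.2.** *For $W\in\mathcal N$, the operator $J_W=\mathbf E_{u\sim\nu_W}J_u$ satisfies $\langle W,J_W-\iota\rangle_{\rm HS}\le\pi b_S$.*

The operator norm is the supremum of $\langle W,\cdot\rangle_{\rm HS}$ over $\mathcal N$. Lemma 4.2 says that each test $W$ is passed by some teacher law. By minimax duality, a mixture of teacher laws should pass all tests at once, and the algorithm below finds such a mixture. Both lemmas are proved in Appendix A.

## 5. Black-Box Learners with Ensemble Distillation in FL

### 5.1. Algorithm

Let $\Pi$ be the Hilbert–Schmidt projection onto $\mathcal N$. It soft-thresholds the singular values.

---

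**Algorithm 1** Ensemble Distillation with Calibrated Random Teachers

**Input:** a run size $\ell\in\{1,\dots,n\}$. Set $T=\ell n$ and $s=\ell n^2$.

The server draws a list $S$ of $s$ public inputs and sets $W_1=0$.

**Calibration (public data only).** For $t=1,\dots,T$:

- The server draws a client $j$ with probability $p_j$, a teacher $u\sim\nu_{W_t}$, and a fresh public input $x$.
- Client $j$ returns the probe $\Delta_t=\Delta_j(x,u)$.
- The server sets $\Gamma_t=\Delta_t\otimes k_x-\iota$ and
$$W_{t+1}=\Pi(W_t+\eta_t\Gamma_t),\qquad\eta_t=\Big(2\Big/\sum_{r\le t}\|\Gamma_r\|_{\rm HS}^2\Big)^{1/2}.$$
If the sum is zero, it sets $W_{t+1}=W_t$.

Put $\bar\nu=T^{-1}\sum_{t\le T}\nu_{W_t}$.

**Ensemble (one round).**

- For each private example $(x_i,y_i)$, its owner $j$ computes the mean $\bar\Delta_i$ of $\ell$ independent probes $\Delta_j(x_i,u)$. Each probe has its own teacher $u\sim\bar\nu$.
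- Client $j$ uploads $\tilde y_j=n_j^{-1}\sum_iy_i\bar\Delta_i$, where the sum is over its examples.
- The server computes the consensus $\tilde y=\sum_jp_j\tilde y_j$.

**Distillation.**

- The server computes the minimum-norm minimizer $\hat h$ of $\|h-\tilde y\|_S$ over $h\in F$.
- It labels $n$ fresh public inputs according to $P_{\hat h}$. Client $j$ runs $A_j$ on them and obtains $f_j$.

---

Private inputs are seen only by their owner's learner, and the server needs only the weighted average of the uploads. If $y_i\in\{-2,2\}$, then $y_i\Delta_j(x_i,u)$ is $\ell/2$ times the difference between a model trained with the true example and one trained with the flipped label.

The algorithm makes $4\ell n+m$ runs and uses at most $4\ell n^2$ public inputs. The server works in the span of the functions $k_x$ at public inputs. It therefore needs only kernel evaluations, singular value decompositions and one constrained least squares problem, all of size polynomial in $n$.

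### 5.2. Main Result

**Theorem 5.1.** *Under Assumptions 3.1 and 3.2, for arbitrary learners $A_1,\dots,A_m$ and every $\ell\in\{1,\dots,n\}$, Algorithm 1 satisfies*
$$\mathbf E\|\hat h-f_0\|_\rho^2\le30\,b_\ell^2+(25+v)\frac\ell n\sigma_\ell^2+\frac{C(1+v)}n .$$
*Moreover, $\mathbf E\|f_j-f_0\|_\rho^2\le2\varepsilon_j^2+2\,\mathbf E\|\hat h-f_0\|_\rho^2$ for every client $j$.*

The proof is in Appendix B. Taking $\ell=n$ answers the question of Section 1.

**Corollary 5.2.** *Under Assumptions 3.1 and 3.2, Algorithm 1 with $\ell=n$ satisfies*
$$\mathbf E\|\hat h-f_0\|_\rho^2\le(55+v)\,\varepsilon^2+\frac{C(1+v)}n .$$
*In particular, suppose that every learner has centralized risk at most $R_n$, where $R_n\ge1/n$. Then every local model $f_j$ has risk at most $C(1+v)R_n$.*

The learners need not be linear, stable, continuous or related to one another. There is no condition on $m$, so each client may hold a single example. For instance, let $F$ be a ball of the Sobolev space of smoothness $\beta>d/2$ on $[0,1]^d$. Then any collection of learners with centralized risk $O(n^{-2\beta/(2\beta+d)})$ keeps this rate after federation, however they achieve it.

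If all clients use the same learner, the law of $\hat h$ does not depend on who holds which example. In that case the bound on $\hat h$ holds for every partition of an IID sample, including one chosen after seeing the data.

### 5.3. Learners That Overfit

In Theorem 5.1, the variance is multiplied by $\ell/n$. Hence the consensus can be optimal even if the learners are inconsistent.

As an example, let $\rho$ be uniform on $[0,1]$, let $k(x,x')=(1+\min(x,x'))/2$, and let every client use the one-nearest-neighbor rule. This rule has risk at least $3$ under every $P_u$, at every sample size. However, $\sigma_\ell^2\le4$ and $b_\ell^2\le2/\ell^2$ (Appendix B.4). With $\ell=\lceil n^{1/3}\rceil$, the consensus $\hat h$ attains the minimax rate $n^{-2/3}$. For this particular rule, the effect is known from bagging (Biau et al., 2010). Theorem 5.1 gives it for any learner with small bias and bounded variance.

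## 6. Limits of Black-Box Distillation

In this section, each client has $N$ examples, so $n=mN$. The private data follow $P_{f_0}$, and all clients use the same learner.

A *black-box protocol* is a randomized procedure that knows $\rho$ and all private labels, but reaches the private inputs only through adaptively chosen runs. A run names a client and a list of at most $n$ labeled examples. Each input in the list is either an explicit point of $\mathcal X$ or a reference to a private input of that client. The labels are arbitrary. The run returns the whole fitted function, and the protocol finally outputs a function $\hat f$. Algorithm 1 is such a protocol.

First, the server needs prior knowledge of the class.

**Theorem 6.1.** *For every $Q\ge1$, there are a distribution $\rho$ and a family of pairs of a rank-one kernel and a learner, each with*
$$\varepsilon^2\le\frac{32}{m^2}+\frac{96\log(8Q)}n,$$
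*such that the following holds. Every black-box protocol that makes at most $Q$ runs, and is not told which pair is in use, has $\mathbf E\|\hat f-f_0\|_\rho^2\ge3/4$ for some pair and some $f_0\in F$.*

The learner in the proof is a thresholded average. It returns zero when trained on one local dataset together with public inputs labeled zero. Consequently, the usual iteration, in which the previous consensus is the teacher, stays at zero forever. No linear de-regularization of the pseudo labels changes this.

Second, many runs can be unavoidable.

**Theorem 6.2.** *Let $m\ge16$. There are a distribution $\rho$, a kernel, and a learner with $\varepsilon^2\le5/n$ such that every black-box protocol with at most $Q$ runs satisfies*
$$\sup_{f_0\in F}\mathbf E\|\hat f-f_0\|_\rho^2\ge\frac1{16}\min\Big\{1,\frac{m^2}{32nQ}\Big\},$$
*even if it knows the kernel and the learner.*

Risk $O(1/n)$ therefore requires $\Omega(m^2)$ runs for this learner. When $N$ is bounded, the $O(n^2)$ runs of Corollary 5.2 are optimal up to a constant.

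Third, the RKHS ball cannot be replaced by an arbitrary symmetric convex class.

**Theorem 6.3.** *Let $n$ be large, $N\le\sqrt n/2$ and $d=\lceil e^{\sqrt n}\rceil$. Let $\rho$ be uniform on $\{-1,1\}^d$, and let $F_1=\{x\mapsto\langle\theta,x\rangle:\|\theta\|_1\le1\}$. There is a learner whose centralized risk over $F_1$ is at most $Cn^{-1/4}$ such that every black-box protocol with at most $e^{\sqrt n/2}$ runs satisfies*
$$\sup_{f_0\in F_1}\mathbf E\|\hat f-f_0\|_\rho^2\ge\tfrac14,$$
*even if it knows the class and the learner.*

The last theorem adapts the hide-and-seek argument of Shamir (2014). The three proofs are in Appendix C.

## 7. Conclusions

For IID data and a target in a known RKHS ball, ensemble distillation with calibrated random teachers matches the average centralized risk of arbitrary learners, up to a constant factor and $O(1/n)$. Neither a common model nor a linear learner is needed. We leave three questions open: the smallest sufficient public dataset, the gap between $m^2$ and $n^2$ runs for large local datasets, and federations in which both the learners and the input distributions differ across clients.

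## A. Proofs on Section 4

### A.1. Proof of Lemma 4.1

(a) The law $P_u$ is defined whenever $|u|\le2$, and it is affine in $u$:
$$P_{u+th}-P_u=\tfrac t4\,h(x)\,\rho(dx)\,(\delta_2-\delta_{-2})(dy).$$
Now $\Phi_j(u)$ is the integral of a fixed bounded function against $P_u^\ell$. Hence, on any finite-dimensional subspace of $\mathbb H$, it is a polynomial in $u$. The product rule gives $\ell$ terms, which are equal by symmetry. Their sum is $\int h(x)w_{j,u}(x)\,d\rho(x)$. Averaging over $j$ proves (a).

(b) For $q\in[\frac14,\frac34]$ and vectors $a,a'$, the Cauchy–Schwarz inequality gives
$$\|a-a'\|^2\le\frac{q\|a\|^2+(1-q)\|a'\|^2}{q(1-q)}\le\frac{16}3\big(q\|a\|^2+(1-q)\|a'\|^2\big). \tag{4}$$
Apply (4) with $q=\frac12+\frac14u(x)$ to the two runs in (2), each centered at $\Phi_j(u)$. Taking expectations yields
$$\mathbf E\|\Delta_j(x,u)\|_S^2\le\frac{\ell^2}{16}\cdot\frac{16}3V_j(u)=\frac{\ell^2}3V_j(u).$$

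Next, let $D=(z_1,\dots,z_\ell)\sim P_u^\ell$ and $a(z)=\mathbf E[A_j(D)\mid z_1=z]-\Phi_j(u)$. The variables $a(z_i)$ are independent and centered. Each of them is orthogonal to $A_j(D)-\Phi_j(u)-\sum_ia(z_i)$. Thus $\ell\,\mathbf E\|a(z_1)\|_S^2\le V_j(u)$. Since $w_{j,u}(x)=\frac\ell4(a(x,2)-a(x,-2))$, inequality (4) gives
$$\mathbf E\|w_{j,u}(x)\|_S^2\le\frac{\ell^2}3\,\mathbf E\|a(z_1)\|_S^2\le\frac\ell3V_j(u).\qquad\square$$

### A.2. Proof of Lemma 4.2

Let $u$ be as in (3), and put $B(\zeta)=\Phi(u)-\iota u\in\mathbb R^S$. Then $B$ is a polynomial, and $\|B\|_S\le b_S$ on the cube. By Lemma 4.1(a),
$$\partial_iB=\sqrt{\mu_i}\,(J_u-\iota)e_i.$$

The density $c(t)=\cos^2(\pi t/2)$ vanishes at $\pm1$. Its score $\psi=-c'/c=\pi\tan(\pi t/2)$ satisfies $\mathbf E\psi(\zeta_i)=0$ and $\mathbf E\psi(\zeta_i)^2=\pi^2$. Integration by parts in $\zeta_i$ gives
$$\sqrt{\mu_i}\,(J_W-\iota)e_i=\mathbf E\,\partial_iB=\mathbf E[\psi(\zeta_i)B].$$
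The variables $\psi(\zeta_i)/\pi$ are orthonormal. Bessel's inequality, applied to each coordinate of $B$, gives
$$\sum_i\mu_i\|(J_W-\iota)e_i\|_S^2\le\pi^2\,\mathbf E\|B\|_S^2\le\pi^2b_S^2 .$$
Finally, by the Cauchy–Schwarz inequality and $\sum_i\mu_i\le1$,
$$\langle W,J_W-\iota\rangle_{\rm HS}=\sum_i\mu_i\langle g_i,(J_W-\iota)e_i\rangle_S\le\pi b_S.\qquad\square$$

## B. Proofs on Section 5

In Sections B.1 and B.2, all expectations are conditional on $S$.

### B.1. Calibration

Let $\bar J=\mathbf E_{u\sim\bar\nu}J_u=T^{-1}\sum_tJ_{W_t}$.

**Lemma B.1.** $\mathbf E\|\bar J-\iota\|_{\rm op}^2\le30\,b_S^2+25\frac\ell n\sigma_S^2+\frac{27}n$.

*Proof.* Put $E_t=J_{W_t}-\iota$, $\xi_t=\Gamma_t-E_t$ and $\gamma=\ell\sigma_S/\sqrt3$. Given the past, $\Gamma_t$ has mean $E_t$, so the $\xi_t$ are martingale differences. By Lemma 4.1(b) and $\|k_x\|_{\mathbb H}\le1$,
$$\mathbf E\|\xi_t\|_{\rm HS}^2\le\mathbf E\|\Delta_t\|_S^2\le\gamma^2,\qquad\mathbf E\|\Gamma_t\|_{\rm HS}^2\le(\gamma+1)^2. \tag{5}$$

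Initial steps with $\Gamma_t=0$ contribute nothing to the next estimate. For the other steps and any $W\in\mathcal N$, nonexpansiveness of $\Pi$ gives
$$\langle W-W_t,\Gamma_t\rangle_{\rm HS}\le\frac{\|W_t-W\|_{\rm HS}^2-\|W_{t+1}-W\|_{\rm HS}^2}{2\eta_t}+\frac{\eta_t}2\|\Gamma_t\|_{\rm HS}^2 .$$
The step sizes are nonincreasing, and $\mathcal N$ has diameter at most $2$. We sum over $t$ and use $\sum_ta_t(a_1+\dots+a_t)^{-1/2}\le2(\sum_ta_t)^{1/2}$ to get
$$\sum_t\langle W-W_t,\Gamma_t\rangle_{\rm HS}\le\frac2{\eta_T}+\frac12\sum_t\eta_t\|\Gamma_t\|_{\rm HS}^2\le3\Big(\sum_t\|\Gamma_t\|_{\rm HS}^2\Big)^{1/2}.$$

Now decompose
$$\langle W,E_t\rangle_{\rm HS}=\langle W_t,E_t\rangle_{\rm HS}+\langle W-W_t,\Gamma_t\rangle_{\rm HS}+\langle W_t,\xi_t\rangle_{\rm HS}-\langle W,\xi_t\rangle_{\rm HS}.$$
Sum over $t$, apply Lemma 4.2, and take the supremum over $W\in\mathcal N$. This gives
$$T\|\bar J-\iota\|_{\rm op}\le T\pi b_S+3\Big(\sum_t\|\Gamma_t\|_{\rm HS}^2\Big)^{1/2}+\Big|\sum_t\langle W_t,\xi_t\rangle_{\rm HS}\Big|+\Big\|\sum_t\xi_t\Big\|_{\rm HS}.$$
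By (5) and the orthogonality of martingale differences, each of the last two terms has root mean square at most $\gamma\sqrt T$. Minkowski's inequality yields
$$\big(\mathbf E\|\bar J-\iota\|_{\rm op}^2\big)^{1/2}\le\pi b_S+\frac{5\gamma}{\sqrt T}+\frac3{\sqrt T}.$$
Square this bound using $(a+b+c)^2\le3(a^2+b^2+c^2)$, and substitute $T=\ell n$. $\square$

### B.2. The Ensemble Round

**Lemma B.2.** $\mathbf E\|\tilde y-f_0\|_S^2\le30\,b_S^2+(25+v)\frac\ell n\sigma_S^2+\frac{27}n$.

*Proof.* Condition also on the calibration, so that $\bar\nu$ is fixed. Put $\bar w_j=\mathbf E_{u\sim\bar\nu}w_{j,u}$. The consensus $\tilde y=n^{-1}\sum_iy_i\bar\Delta_i$ is an average of independent terms. Given $x_i$, the label $y_i$ and the vector $\bar\Delta_i$ are independent. Therefore
$$\mathbf E\tilde y=\sum_jp_j\int f_0(x)\bar w_j(x)\,d\rho(x)=\bar Jf_0.$$
Suppose that client $j$ owns example $i$. Since $\bar\Delta_i$ is the mean of $\ell$ probes that are IID given $x_i$, Jensen's inequality and Lemma 4.1(b) give
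$$\mathbf E\|y_i\bar\Delta_i\|_S^2\le v\Big(\mathbf E\|\bar w_j(x_i)\|_S^2+\frac1\ell\,\mathbf E\|\Delta_j(x_i,u)\|_S^2\Big)\le\frac{2v\ell}3\,\mathbf E_{u\sim\bar\nu}V_j(u).$$
The law $\bar\nu$ is the same for all clients, and $\sum_jp_jV_j(u)\le\sigma_S^2$ for every $u\in F$. Hence the variance of $\tilde y$ is at most $\frac{2v\ell}{3n}\sigma_S^2$. Its squared bias is at most $\|\bar J-\iota\|_{\rm op}^2$, because $f_0\in F$. Lemma B.1 completes the proof. $\square$

### B.3. Proof of Theorem 5.1

The teachers depend on $S$, so we compare $S$ with $\rho$ uniformly over $F$. Let
$$L=\int k_x\otimes k_x\,d\rho(x),\qquad L_S=\frac1s\sum_{z\in S}k_z\otimes k_z.$$
Both operators have trace at most one.

**Lemma B.3.** $\mathbf Eb_S^2\le b_\ell^2+41\sqrt{\ell/s}$ *and* $\mathbf E\sigma_S^2\le\sigma_\ell^2+41\sqrt{\ell/s}$.

*Proof.* Let $e_u(z)$ denote either $(\Phi(u)(z)-u(z))^2$ or $\sum_jp_j\operatorname{Var}(A_j(D)(z))$, where $D\sim P_u^\ell$. For $u,u'\in F$, let $\tau$ be the total variation distance between $P_u^\ell$ and $P_{u'}^\ell$. We have
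$$\mathrm{KL}(P_u\|P_{u'})\le\chi^2(P_u\|P_{u'})\le\tfrac13\|u-u'\|_\rho^2,$$
so Pinsker's inequality gives $\tau^2\le\ell\|u-u'\|_\rho^2/6$.

Predictions lie in $[-2,2]$. Hence their first and second moments each change by at most $4\tau$ when $u$ is replaced by $u'$. For both choices of $e_u$, it follows that
$$|e_u(z)-e_{u'}(z)|\le24\tau+6|u(z)-u'(z)|.$$
Put $\Sigma=192\ell L+72L_S$, so that $\operatorname{tr}\Sigma\le264\ell$. Then
$$\sum_{z\in S}(e_u(z)-e_{u'}(z))^2\le s\,\langle u-u',\Sigma(u-u')\rangle_{\mathbb H}.$$

Let $\gamma_z$ be independent standard Gaussians. The Sudakov–Fernique inequality states that a centered Gaussian process with smaller increment variances has a smaller expected supremum (Vershynin, 2018, Theorem 7.2.11). Given $S$, we compare $\sum_z\gamma_ze_u(z)$ with $\sqrt s\,\langle G,u\rangle_{\mathbb H}$, where $G\sim N(0,\Sigma)$. This gives
$$\mathbf E_\gamma\sup_{u\in F}\sum_{z\in S}\gamma_ze_u(z)\le\sqrt s\;\mathbf E\|G\|_{\mathbb H}\le\sqrt{264\ell s}.$$
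Symmetrization costs a factor $2$, and passing from Rademacher to Gaussian multipliers costs a factor $\sqrt{\pi/2}$. Therefore
$$\mathbf E\sup_{u\in F}\Big(\frac1s\sum_{z\in S}e_u(z)-\int e_u\,d\rho\Big)\le\sqrt{2\pi\cdot264\,\ell/s}\le41\sqrt{\ell/s}.\qquad\square$$

*Proof of Theorem 5.1.* The set $\iota F$ is compact and convex, and it contains $\iota f_0$. Projection onto it gives $\|\hat h-f_0\|_S\le\|\tilde y-f_0\|_S$. Since $\|\hat h-f_0\|_{\mathbb H}\le2$,
$$\|\hat h-f_0\|_\rho^2\le\|\tilde y-f_0\|_S^2+4\|L-L_S\|_{\rm HS}.$$
Also, $\mathbf E\|L-L_S\|_{\rm HS}\le s^{-1/2}\le1/n$. Since $\sqrt{\ell/s}=1/n$ and $\ell\le n$, Lemmas B.2 and B.3 give the first claim.

Given $\hat h\in F$, the final training set has law $P_{\hat h}^n$. Thus $\mathbf E\|f_j-\hat h\|_\rho^2\le\varepsilon_j^2$, and the second claim follows from the triangle inequality. $\square$

### B.4. Details on Section 5.3

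For this kernel, $\|u\|_{\mathbb H}^2=2u(0)^2+2\int u'^2$. Let $x^*$ be the nearest of the $\ell$ training inputs to $x$, and put $\delta=|x^*-x|$. Then $\mathbf P(\delta\ge r)\le e^{-\ell r}$, and hence $\mathbf E[\delta\mathbf 1_{\{\delta\ge r\}}]\le(r+1/\ell)e^{-\ell r}$. Moreover, $\Phi(u)(x)=\mathbf Eu(x^*)$, and
$$(u(x^*)-u(x))^2\le\delta\int u'(t)^2\mathbf 1_{\{|t-x|\le\delta\}}\,dt.$$
Taking expectations and integrating over $x$ gives
$$\|\Phi(u)-u\|_\rho^2\le2\int_0^\infty\Big(r+\frac1\ell\Big)e^{-\ell r}dr\int u'^2\le\frac2{\ell^2}.$$

## C. Proofs on Section 6

### C.1. Proof of Theorem 6.1

Let $\rho$ be uniform on $\{\pm1,\dots,\pm n^2\}$. For an odd function $\phi$ with values in $\{-1,1\}$, let $k(x,x')=\phi(x)\phi(x')$. Then $F=\{\theta\phi:|\theta|\le1\}$. Put
$$\tau=\max\Big\{\frac4m,\ \sqrt{\frac{32\log(8Q)}n}\Big\}.$$
The learner clips the labels to $[-2,2]$ and discards every example whose value of $|x|$ occurs more than once. It computes $\hat\theta=n^{-1}\sum y\phi(x)$ over the remaining examples. It returns $\hat\theta\phi$, clipped to $[-2,2]$, if $|\hat\theta|>\tau$, and it returns zero otherwise.

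*Centralized risk.* Let $c$ be the number of pairs of examples with equal $|x|$. The collision events are pairwise independent and have probability $n^{-2}$, so $\mathbf Ec^2\le3/4$. Discarding changes $\hat\theta$ by at most $4c/n$. Hence $\mathbf E(\hat\theta-\theta)^2\le32/n$. It follows that $\varepsilon^2\le2\tau^2+64/n$, which implies the stated bound.

*Lower bound.* Draw $\phi$ uniformly and set $f_0=\phi$. Since $\phi$ is odd, the private labels are independent uniform signs times $2$, whatever $\phi$ is.

Consider an imaginary execution in which every run returns zero. Its lists and its output $f^\circ$ are independent of $\phi$. For each list, consider the sum $\sum y\phi(x)$ that the learner would form if all references to private inputs were deleted. By Hoeffding's inequality, its absolute value exceeds $n\tau/2$ with probability at most $2e^{-n\tau^2/32}\le1/(4Q)$. Let $\mathcal E$ be the event that this happens for none of the lists. Then $\mathbf P(\mathcal E)\ge3/4$.

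The references in a list affect at most $N$ values of $|x|$, so they change the sum by at most $2N\le n\tau/2$. By induction on the runs, the real execution equals the imaginary one on $\mathcal E$. Both $\mathcal E$ and $f^\circ$ are invariant under $\phi\mapsto-\phi$. Therefore
$$\mathbf E\|\hat f-\phi\|_\rho^2\ge\mathbf E\big[\mathbf 1_{\mathcal E}(\|f^\circ\|_\rho^2+1)\big]\ge\tfrac34.\qquad\square$$

### C.2. Proof of Theorem 6.2

Let $x=(\xi,t)$ be uniform on $\{-1,1\}\times[0,1]$, and let $k(x,x')=\xi\xi'$. Then $F=\{\theta\xi:|\theta|\le1\}$. The learner clips the labels to $[-2,2]$ and discards examples whose input is repeated. It returns $\hat\theta\xi$, clipped to $[-2,2]$, where
$$\hat\theta=n^{-1}\sum y\xi+N(0,1/n).$$
Thus $\varepsilon^2\le5/n$.

*Reduction.* Suppose that different references were always treated as distinct from each other and from explicit points. The transcript would then be independent of the private coordinates $t_i$. These are continuous, so this modified execution agrees with the real one almost surely.

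A run therefore reveals at most $n^{-1}\sum_{i\in I}c_i\xi_i+N(0,1/n)$, where $I$ and the $c_i$ are known, $|I|\le N$ and $|c_i|\le2$. Put $\gamma=4/m\le1/4$, and call an observation of $\xi_i+N(0,1/\gamma)$ a *look* at example $i$. A run can be simulated from one look at each $i\in I$ and additional noise, because
$$\sum_{i\in I}\frac{c_i^2}{n^2\gamma}\le\frac1n.$$
It suffices to consider protocols that take at most $NQ$ adaptive looks.

*Two-point bound.* Compare $\theta=0$ with $\theta=\delta\le1$. The labels have the same law in both cases. Given the labels, the $\xi_i$ are independent with means $\theta y_i/4$. Given the past looks as well, the mean of $\xi_i$ is
$$\tanh\big(\lambda_i+\operatorname{artanh}(\theta y_i/4)\big),$$
where $\lambda_i$ is $\gamma$ times the sum of the past looks at $i$. The two posterior means thus differ by at most $\operatorname{artanh}(\delta/2)\le\delta$.

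Let $g_\pm$ be the density of $N(\pm1,1/\gamma)$. Under either hypothesis, the next look is a mixture of $g_+$ and $g_-$. The $\chi^2$ divergence between the two mixtures is at most
$$\frac{\delta^2}4\int\frac{(g_+-g_-)^2}{\min(g_+,g_-)}\le\frac{\delta^2}2(e^{4\gamma}-1)\le4\gamma\delta^2.$$
By the chain rule, the Kullback–Leibler divergence between the two transcripts is at most $4\gamma\delta^2NQ=16\delta^2nQ/m^2$. Choose $\delta^2=\min\{1,m^2/(32nQ)\}$. Pinsker's inequality then bounds the total variation distance by $1/2$. Le Cam's two-point bound gives a risk of at least $\frac{\delta^2}4\cdot\frac{1-1/2}2=\delta^2/16$. $\square$

### C.3. Proof of Theorem 6.3

Let $K=\lceil n^{1/4}\rceil$, and let $\mathcal G$ be the set of averages of $K$ signed coordinate functions $\pm x^{(a)}$. Then $\log|\mathcal G|\le K\log(2d)\le Cn^{3/4}$. The learner is least squares over $\mathcal G$, with a fixed rule for ties.

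*Centralized risk.* Every $u\in F_1$ is a convex combination of signed coordinates. Sampling $K$ of them shows that $\min_{g\in\mathcal G}\|g-u\|_\rho^2\le1/K$. For labels and functions bounded by $2$, least squares over a finite class has risk at most
$$2\min_{g\in\mathcal G}\|g-u\|_\rho^2+\frac{C(1+\log|\mathcal G|)}n$$
(Györfi et al., 2002, Theorem 7.1). This is $O(n^{-1/4})$.

*Lower bound.* Let $\mathbf P_0$ and $\mathbf P_a$ correspond to $f_0=0$ and $f_0=x^{(a)}$. Let $R$ consist of the private labels and the randomness of the protocol. Let $Y$ be the sequence of outputs of the $Q$ runs, and let $X_{ja}$ be the $a$-th coordinates of the inputs of client $j$. Under $\mathbf P_0$, the blocks $X_{ja}$ are uniform, mutually independent, and independent of $R$. Hence
$$\sum_{j,a}I(X_{ja};Y\mid R)\le H:=Q\log|\mathcal G|. \tag{6}$$

The density of the data under $\mathbf P_a$ relative to $\mathbf P_0$ is $\prod_jL_{ja}$, where
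$$L_{ja}=\prod_{i\text{ of client }j}\big(1+\tfrac14y_ix_i^{(a)}\big)\in[0,(3/2)^N],\qquad\mathbf E_0[L_{ja}\mid R]=1.$$
Each run involves the inputs of only one client. Given $R$, the event that $Y$ takes a particular value is therefore a product set over the clients. So under $\mathbf P_0$, the inputs of different clients remain independent given $(R,Y)$. It follows that the relative density of $(R,Y)$ is $\prod_j\Lambda_{ja}$, where $\Lambda_{ja}=\mathbf E_0[L_{ja}\mid R,Y]$. By Pinsker's inequality,
$$\mathbf E_0(\Lambda_{ja}-1)^2\le\tfrac12(3/2)^{2N}I(X_{ja};Y\mid R). \tag{7}$$

Let $\mathrm{TV}_a$ be the total variation distance between the laws of $(R,Y)$ under $\mathbf P_a$ and $\mathbf P_0$. Then
$$\mathrm{TV}_a=\mathbf E_0\Big(1-\prod_j\Lambda_{ja}\Big)_+\le\sum_j\mathbf E_0|\Lambda_{ja}-1|.$$
By (6), (7) and the Cauchy–Schwarz inequality,
$$\frac1d\sum_a\mathrm{TV}_a\le(3/2)^N\sqrt{\frac{mH}{2d}}.$$
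This tends to zero, since $(3/2)^N\le e^{0.21\sqrt n}$, $\sqrt{Q/d}\le e^{-\sqrt n/4}$, and the remaining factors are polynomial in $n$.

The events $\{\|\hat f-x^{(a)}\|_\rho^2<1/2\}$ are disjoint. Their probabilities under $\mathbf P_a$ thus have average at most $1/d+o(1)$. For large $n$, one of these probabilities is at most $1/2$, and the risk at the corresponding target is at least $1/4$. $\square$
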